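\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Binomial Confidence Interval]
{A Short Proof of Guaranteed Coverage for an Explicit Binomial Confidence Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give a short, self-contained proof that the explicit binomial
confidence interval of Chen, Zhou and Aravena contains the Clopper-Pearson
interval and has coverage probability above the nominal level. The original
proof uses six lemmas, one of which is Massart's inequality. Ours uses one lemma
and quotes no tail bound. Its key step is to replace the convex function
$1/(t(1-t))$ by its tangent line at a Wilson score limit. A small change in the
argument gives a slightly narrower interval with the same guarantees.
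\end{abstract}

\maketitle

\section{Classic Confidence Intervals}

The interval of Clopper and Pearson \cite{CP} for a binomial parameter has
guaranteed coverage, but its limits are defined implicitly. Intervals based on
the normal approximation are explicit, but their coverage can fall well short of
the nominal level \cite{BCD}. Chen, Zhou and Aravena \cite{CZA} found an
explicit interval with guaranteed coverage by inverting a tail inequality of
Massart \cite{Massart}. Chen later extended the formula to bounded random
variables \cite{ChenBounded} and showed how to tune it numerically
\cite{ChenOptimal}. Massart's inequality rests in turn on the Chernoff-Hoeffding
bound \cite{Hoeffding} and a lower bound for relative entropy, of which other
proofs appear in \cite{DW,Reeve}. Our aim is to replace this chain of results
by one direct estimate of the binomial probabilities.

Fix an integer $N\ge1$ and a number $\delta\in(0,1)$. Let $K$ count the
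successes in $N$ independent trials with success probability $p\in(0,1)$. For
integers $0\le j,k\le N$, write
\[
b_j(x)=\binom Nj x^j(1-x)^{N-j},\qquad S_k(x)=\sum_{j=0}^k b_j(x),
\]
so that $\Pr\{K\le k\}=S_k(p)$.

\subsection{Clopper-Pearson Confidence Limits}

For $k<N$, the derivative of $S_k$ telescopes to
$-N\binom{N-1}{k}x^k(1-x)^{N-1-k}$, so $S_k$ decreases strictly from $1$ to $0$
on $[0,1]$. Each of the equations
\[
S_{k-1}(L_{N,k,\delta})=1-\frac\delta2\quad(k>0),\qquad
S_k(U_{N,k,\delta})=\frac\delta2\quad(k<N)
\]
therefore determines a unique number in $(0,1)$. Together with
$L_{N,0,\delta}=0$ and $U_{N,N,\delta}=1$, these are the Clopper-Pearson limits.

\subsection{Wilson Score Limits}

Let $z=k/N$ and $\theta>0$. Wilson's limits \cite{Wilson} with critical value
$\theta^{-1/2}$ are the two solutions $m=z+d$ of
\begin{equation}\label{score}
\theta N d^2=m(1-m).
\end{equation}
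This is the quadratic equation $(1+\theta N)d^2-(1-2z)d-z(1-z)=0$, whose larger
root is
\begin{equation}\label{root}
d=\frac{1-2z+\sqrt{1+4\theta Nz(1-z)}}{2(1+\theta N)}.
\end{equation}
The numerator is at least $2-2z$, so $d>0$ when $k<N$. We shall use only this
algebra, and no statistical property of Wilson's limits.

\section{Rigorous Formula}

The main theorem of \cite{CZA} reads as follows.

\begin{theorem}[Chen, Zhou and Aravena]\label{main}
Let $\theta=\dfrac{9}{8\ln(2/\delta)}$ and, for $k=0,1,\dots,N$, let
\begin{align*}
\mathcal L(k)&=\frac kN+\frac34\,
\frac{1-\frac{2k}N-\sqrt{1+4\theta k(1-\frac kN)}}{1+\theta N},\\
\mathcal U(k)&=\frac kN+\frac34\,
\frac{1-\frac{2k}N+\sqrt{1+4\theta k(1-\frac kN)}}{1+\theta N}.
\end{align*}
Then $\Pr\{\mathcal L(K)<p<\mathcal U(K)\}>1-\delta$, and
\begin{equation}\label{chain}
\mathcal L(k)<L_{N,k,\delta}<U_{N,k,\delta}<\mathcal U(k),
\end{equation}
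except that $\mathcal L(0)=L_{N,0,\delta}=0$ and
$\mathcal U(N)=U_{N,N,\delta}=1$.
\end{theorem}

\begin{remark}
The two exceptions are not mentioned in \cite{CZA}, but they follow at once from
the definitions. We prove strict inequality in every other case.
\end{remark}

The proof needs one preliminary result.

\begin{lemma}\label{key}
If $\mathcal U(k)\le x<1$, then $S_k(x)<\delta/2$.
\end{lemma}

\begin{proof}
Since $\mathcal U(N)=1$, we have $k<N$. Take $z=k/N$, $d$ as in \eqref{root},
and $m=z+d$. Then $u:=\mathcal U(k)=z+\frac32d$, so $0\le z<m<u\le x<1$.

Let $g(t)=\frac1{t(1-t)}=\frac1t+\frac1{1-t}$. For $j\le k$ and $z<t<1$,
\[
-(\ln b_j)'(t)=(Nt-j)\,g(t)\ge N(t-z)\,g(t)>0.
\]
We integrate from $z$ to $x$ and discard the part beyond $u$. (If $z=0$, then
$j=0$ and $b_0(0)=1$, so there is no singularity.) Being strictly convex, $g$
lies strictly above its tangent line at $m$, except at $m$ itself. Hence
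\begin{equation}\label{estimate}
\ln\frac{b_j(z)}{b_j(x)}\ \ge\ N\int_z^u(t-z)\,g(t)\,dt
\ >\ N\int_z^u(t-z)\bigl[g(m)+g'(m)(t-m)\bigr]dt.
\end{equation}
The term containing $g'(m)$ vanishes, because
$\int_0^{3d/2}s(s-d)\,ds=\frac98d^3-\frac98d^3=0$. By \eqref{score}, what
remains is
\[
\frac98\,Nd^2g(m)=\frac9{8\theta}=\ln\frac2\delta .
\]
Thus $b_j(x)<\frac\delta2\,b_j(z)$. Summing over $j\le k$ gives
$S_k(x)<\frac\delta2\,S_k(z)\le\frac\delta2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For $k<N$ we have $U_{N,k,\delta}<1$ and $S_k(U_{N,k,\delta})=\delta/2$, so
Lemma~\ref{key} forces $U_{N,k,\delta}<\mathcal U(k)$.

Next, let $k$ be the largest index with $\mathcal U(k)\le p$. By
Lemma~\ref{key},
\[
\Pr\{\mathcal U(K)\le p\}\le\Pr\{K\le k\}=S_k(p)<\delta/2.
\]
If there is no such index, the probability on the left is zero.

Interchanging successes and failures gives $\mathcal L(k)=1-\mathcal U(N-k)$ and
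$L_{N,k,\delta}=1-U_{N,N-k,\delta}$, and $N-K$ is binomial with parameter $1-p$.
Hence $\mathcal L(k)<L_{N,k,\delta}$ for $k>0$, and
$\Pr\{\mathcal L(K)\ge p\}<\delta/2$. The two error probabilities sum to less
than $\delta$, which proves the coverage statement.

The middle inequality of \eqref{chain} holds by definition for $k=0$ and $k=N$.
For $0<k<N$ it holds because $S_k$ is decreasing and
\[
S_k(L_{N,k,\delta})\ge S_{k-1}(L_{N,k,\delta})=1-\frac\delta2
>\frac\delta2=S_k(U_{N,k,\delta}).\qedhere
\]
\end{proof}

\section{Comparison of Proofs and a Tuned Formula}

The proof accounts for the shape of the formula. The interval is Wilson's
interval stretched about $k/N$ by the factor $a=\frac32$. This is the only
positive factor with $\int_0^a s\,ds=\int_0^a s^2\,ds$, which is the condition
for the slope of the tangent to drop out of \eqref{estimate}. The common value
of the two integrals is the constant $\frac98$ in $\theta$.

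Written out in full, the earlier proofs known to us have three stages.
\begin{enumerate}
\item The Chernoff-Hoeffding bound gives $S_k(x)\le e^{-ND(z\|x)}$ for $x>z$,
where $D(z\|x)=z\ln\frac zx+(1-z)\ln\frac{1-z}{1-x}$.

\item One shows that
\[
D(z\|x)\ge\frac{9(x-z)^2}{2(2x+z)(3-2x-z)}.
\]
This is due to Massart \cite[Lemma 1]{Massart}. It also follows from
\cite[Lemma S.12]{DW}, as recorded in \cite[(5)]{HD}. Reeve's short proof
\cite[Lemma 8]{Reeve} differentiates the difference of the two sides, and
requires computing the resulting rational function of two variables and
checking its sign. Its numerator has degree five and its denominator degree
six. Alternatively, one can prove the classical inequality
\begin{equation}\label{bennett}
(1+y)\ln(1+y)-y\ge\frac{y^2}{2(1+y/3)},\qquad y\ge-1,
\end{equation}
apply it to successes and to failures, and recombine the results.

\item The resulting tail bound is inverted. In \cite{CZA} this takes five
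further lemmas and the coverage property of the Clopper-Pearson interval. In
\cite{ChenBounded} it takes four lemmas, including a concavity computation, and
gives coverage but not \eqref{chain}.
\end{enumerate}
Section 2 starts from the confidence limit itself. Equation \eqref{score} turns
the right side of \eqref{estimate} directly into $\ln(2/\delta)$, so no general
tail bound has to be derived, simplified and inverted. The argument needs no
moment generating function, no auxiliary inequality for the logarithm, and not
even the value of $g'(m)$. It does not assume the coverage property of the
Clopper-Pearson interval, and the strictness in Lemma~\ref{key} costs nothing
extra.

The individual devices are known, and our contribution is to combine them into
this single estimate. Comparing $b_j(x)$ with $b_j(z)$ term by term is the
classical change of measure, developed systematically in \cite{ChenLR}. The
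integral $\int_z^u(t-z)g(t)\,dt$ is a familiar expression for $D(z\|u)$; see, for
example, the proof of \cite[Lemma 26]{QJZ}. Using convexity against a triangular
weight, in the form of Jensen's inequality, is a standard way to prove
\eqref{bennett} (see Pollard \cite{Pollard}), and to our recollection it also
underlies the lemma of \cite{DW}. The point $m$ occurs in
\cite[Lemma 3]{ChenBounded} as a substitution for solving a quadratic equation.

Finally, larger values of $\theta$ were proposed on empirical grounds in
\cite{CZA}. Increasing $\theta$ narrows the interval, since it lowers the
positive root \eqref{root}. Our argument justifies a modest increase for all $N$
and $\delta$.

\begin{theorem}\label{tuned}
Theorem~\ref{main} remains true with
$\theta=\dfrac9{8\ln(2/\delta)}+\dfrac1{8N}$.
\end{theorem}

\begin{proof}
Keep the notation of the proof of Lemma~\ref{key}, with the new $\theta$. We have
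$t(1-t)=m(1-m)+(1-2m)(t-m)-(t-m)^2$ and
$\int_0^{3d/2}s(s-d)^2\,ds=\frac9{64}d^4$. The linear term again integrates to
zero against $t-z$, so \eqref{score} gives
\[
\int_z^u(t-z)\,t(1-t)\,dt=\frac98\,d^4\Bigl(\theta N-\frac18\Bigr).
\]
By the Cauchy-Schwarz inequality, which is strict because $g$ is not constant on
$(z,u)$,
\[
N\int_z^u(t-z)\,g(t)\,dt>
\frac{N\left(\frac98d^2\right)^2}{\frac98d^4\left(\theta N-\frac18\right)}
=\ln\frac2\delta .
\]
This replaces the tangent step in \eqref{estimate}. The rest of Section 2 is
unchanged.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCD} L. D. Brown, T. T. Cai and A. DasGupta,
\emph{Interval estimation for a binomial proportion},
Statist. Sci. \textbf{16} (2001), 101--133.

\bibitem{ChenBounded} X. Chen,
\emph{Confidence interval for the mean of a bounded random variable and its
applications in point estimation}, arXiv:0802.3458.

\bibitem{ChenOptimal} X. Chen,
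\emph{Optimal explicit binomial confidence interval with guaranteed coverage
probability}, arXiv:0804.1393.

\bibitem{ChenLR} X. Chen,
\emph{A likelihood ratio approach for probabilistic inequalities},
arXiv:1308.4123.

\bibitem{CZA} X. Chen, K. Zhou and J. L. Aravena,
\emph{Explicit formula for constructing binomial confidence interval with
guaranteed coverage probability},
Comm. Statist. Theory Methods \textbf{37} (2008), 1173--1180; arXiv:0707.0837.

\bibitem{CP} C. J. Clopper and E. S. Pearson,
\emph{The use of confidence or fiducial limits illustrated in the case of the
binomial}, Biometrika \textbf{26} (1934), 404--413.

\bibitem{DW} L. D\"umbgen and J. A. Wellner,
\emph{A new approach to tests and confidence bands for distribution functions},
Ann. Statist. \textbf{51} (2023), 260--289, and supplement.

\bibitem{HD} A. Henzi and L. D\"umbgen,
\emph{Various new inequalities for beta distributions}, arXiv:2202.06718.

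\bibitem{Hoeffding} W. Hoeffding,
\emph{Probability inequalities for sums of bounded random variables},
J. Amer. Statist. Assoc. \textbf{58} (1963), 13--30.

\bibitem{Massart} P. Massart,
\emph{The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality},
Ann. Probab. \textbf{18} (1990), 1269--1283.

\bibitem{Pollard} D. Pollard,
\emph{A User's Guide to Measure Theoretic Probability},
Cambridge University Press, 2002.

\bibitem{QJZ} H. Qin, K.-S. Jun and C. Zhang,
\emph{Kullback-Leibler Maillard sampling for multi-armed bandits with bounded
rewards}, arXiv:2304.14989.

\bibitem{Reeve} H. W. J. Reeve,
\emph{A short proof of the Dvoretzky-Kiefer-Wolfowitz-Massart inequality},
arXiv:2403.16651.

\bibitem{Wilson} E. B. Wilson,
\emph{Probable inference, the law of succession, and statistical inference},
J. Amer. Statist. Assoc. \textbf{22} (1927), 209--212.

\end{thebibliography}

\end{document}
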